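# CONTROLLABILITY OF REDUCED SYSTEMS BEYOND POISSON STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Hamiltonian system reduced by a free Hamiltonian action of a compact group, a proper first integral and the Lie algebra rank condition are known to imply controllability by small controls. We construct solvable Lie groups $G_1,G_2,\dots$ such that this statement holds for all free proper Hamiltonian actions of $G_k$ exactly when $k$ is odd. Poisson stability of the drift, on which the known proof rests, can fail for every $k$. The corresponding question is also settled for compact $b^m$-symplectic manifolds (with a global defining function) and for compact Poisson surfaces.

## 1. Introduction

Let a connected Lie group $G$ act freely, properly and symplectically on a connected symplectic manifold $(M,\omega)$, with an equivariant momentum map $J:M\to\mathfrak g^*$. We call the Poisson manifold $P=M/G$ a *reduced space* of $G$. An invariant Hamiltonian system with invariant external forces descends to a control system

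$$\dot x=f(x)+\sum_{i=1}^l u_i\,g_i(x),\qquad x\in P,\quad u\in B\subset\mathbb R^l, \tag{1.1}$$

whose drift $f=X_H$ is Hamiltonian. Every vector field on $P$ has an invariant lift, so the $g_i$ are arbitrary. Throughout, vector fields are smooth, $B$ is a bounded neighborhood of $0$, and a *first integral* is a continuous real function constant along the trajectories of $f$. The *Lie algebra rank condition* (LARC) requires that $f,g_1,\dots,g_l$ and their iterated brackets span every tangent space.

Birtea, Puta, and Ratiu [2, Theorem 3.9] proved that (LARC) implies the controllability of (1.1) if $G$ is compact and $f$ has a proper first integral. Their alternative hypothesis, that $J$ be proper, also forces $G$ to be compact (Remark 2.4). They show that $f$ is *weakly positively Poisson stable* (WPPS), that is, has no wandering points, and then apply a theorem of Lian, Wang, and Fu [12].

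This paper studies how far the compactness of $G$ can be relaxed. We say that a vector field $f$ has *property* (C) if (1.1) is controllable for every $B$ and all $g_1,\dots,g_l$ satisfying (LARC). A connected Poisson manifold has property (C) if all its Hamiltonian vector fields with a proper first integral have it. A connected Lie group has property (C) if all its reduced spaces have it. We prove the following.

(i) There are solvable groups $G_k$ of dimension $4k+4$, $k\ge1$, such that $G_k$ has property (C) if and only if $k$ is odd. For every $k$, some proper Hamiltonian on $\mathfrak g_k^*=T^*G_k/G_k$ has a vector field that is not (WPPS) (Theorem 4.1).

(ii) A compact connected $b^m$-symplectic manifold in the sense of [7], with nonempty critical hypersurface, has property (C) if and only if $m$ is even (Theorem 4.2).

(iii) A compact connected Poisson surface has property (C) if and only if its Poisson tensor nowhere has the local form $s^m\partial_s\wedge\partial_p$, near $s=0$, with $m$ odd (Theorem 4.5).

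Thus the theorem of [2] extends to groups for which its proof cannot work, and it is false for other groups of the same family. We do not classify all groups with property (C). The main tool is Theorem 3.3, which replaces recurrence by the continuity of the flux of a possibly infinite invariant measure through a hypersurface.

The use of recurrence in controllability goes back to Lobry [13] and Bonnard [4]; Hairer [8] gave a probabilistic version. Manikonda and Krishnaprasad [14] applied it to Lie–Poisson systems with closed coadjoint orbits, and [3] develops the approach of [2] on Poisson manifolds. Kryzhevich and Stepanov [11] treat chain recurrent drifts when the $g_i$ are bracket generating by themselves. They also show by an example that chain recurrence does not suffice under (LARC) alone. The positive statements above concern drifts that may have wandering points, and assume only (LARC).

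Our local model is that of the $b^m$-symplectic structures of Scott [15]. The importance of the parity of $m$ for their geometry was shown by Guillemin, Miranda, and Weitsman [7], who approximate them by symplectic structures when $m$ is even. Brugués, Miranda, and Oms [6] use this to study the dynamics of a special class of Hamiltonians. We use no such approximation.

## 2. Walls and symplectic reduction

This section introduces a local and a global condition on a Poisson manifold $(P,\Pi)$, and shows that the global one passes from $\mathfrak g^*$ to all reduced spaces.

**Definition 2.1.** *A point of $P$ is a* wall point of order $m\ge1$ *if there are coordinates $(s,p,q_1,p_1,\dots,q_n,p_n,c_1,\dots,c_d)$ centered at it, with $n,d\ge0$, in which*

$$\Pi=s^m\,\partial_s\wedge\partial_p+\sum_{i=1}^n\partial_{q_i}\wedge\partial_{p_i}.$$

**Definition 2.2.** *The manifold $P$ is of* type $m$ *if there are*

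- *a continuous function $C$, constant on symplectic leaves, such that $P_0=\{C\ne0\}$ is dense,*
- *a smooth function $h$ on $P_0$ with regular value $0$, whose zero set $Z$ may be empty,*
- *a smooth positive density $\nu$ on $P_0$,*

*such that for every $H\in C^\infty(P)$:*

*(i) $X_Hh\in h^mC^\infty(P_0)$;*

*(ii) $X_H$ preserves the density $|h|^{-m}\nu$ on $P_0\setminus Z$.*

Both $X_Hh$ and the divergence of $X_H$ with respect to a density are derivations in $H$. On $\mathfrak g^*$ it is therefore enough to check (i) and (ii) for linear $H$.

**Proposition 2.3.** *If $\mathfrak g^*$ is of type $m$, then so is every reduced space of $G$.*

*Proof.* Let $C,h,\nu$ be the data on $\mathfrak g^*$, let $\Omega=\{C\neq0\}$, and let $\pi:M\to P$ be the projection. Since the action is free, $J$ is a submersion. Hence $M_0=J^{-1}(\Omega)$ is open and dense, and $0$ is a regular value of $h_M=h\circ J$. The invariant function $C\circ J$ descends to $P$, where it is constant on leaves by Noether's theorem. It is nonzero exactly on $P_0=M_0/G$.

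If $g(t)$ is a smooth path starting at the identity of $G$, condition (i) shows that $y(t)=h(g(t)\cdot\mu)$ solves $\dot y=a(t,\mu)y^m$ with $a$ smooth. Reading this as a linear equation with coefficient $ay^{m-1}$, we see that $y(t)$ is $h(\mu)$ times a positive smooth function. Integration then shows that $y(t)-h(\mu)$ is divisible by $h(\mu)^m$. By Taylor's formula along $G\times Z$,

$$h(g\cdot\mu)=E(g,\mu)\,h(\mu)=h(\mu)+b(g,\mu)\,h(\mu)^m \tag{2.1}$$

with $E>0$ and $b$ smooth on $G\times\Omega$.

Choose local sections $\sigma_\alpha$ of $M_0\to P_0$ and a subordinate partition of unity $\lambda_\alpha$, and put $\widetilde h=\sum\lambda_\alpha\,h_M\circ\sigma_\alpha$. By (2.1),

$$\widetilde h\circ\pi=\widetilde E\,h_M=h_M+\widetilde b\,h_M^m$$

with $\widetilde E>0$ and $\widetilde b$ smooth. In particular $0$ is a regular value of $\widetilde h$. As $X_{H\circ\pi}$ preserves $h_M$, we get $(X_H\widetilde h)\circ\pi=(X_{H\circ\pi}\widetilde b)\,h_M^m$. This proves (i) on $P_0$.

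Write $|h|^{-m}\nu=\rho\,d\mu$. Condition (ii) gives $\rho(g\cdot\mu)=\det(\mathrm{Ad}_g)\rho(\mu)$. Contracting the Liouville volume at $x\in M$ with the generators of a fixed basis of $\mathfrak g$ defines a positive density $\Delta_x$ on $T_{\pi(x)}P$, and $\Delta_{g\cdot x}=\det(\mathrm{Ad}_g)^{-1}\Delta_x$. Hence $(\rho\circ J)\Delta$ descends to a density on $\{\widetilde h\ne0\}$. It equals $|\widetilde h|^{-m}$ times a smooth positive density on $P_0$. It is preserved by $X_H$, because $X_{H\circ\pi}$ preserves $J$, the Liouville volume and the generators. □

**Remark 2.4.** If $J$ is proper, its image is open and closed, so $J^{-1}(0)$ is a nonempty compact invariant set. Since the action is proper, $G$ is compact.

## 3. Controllability and flux

Consider (1.1) on a connected manifold $P$. Assume that $f$ is complete, with flow $\Phi_t$; this is automatic if $f$ has a proper first integral. Fix $\varepsilon>0$ such that $[-\varepsilon,\varepsilon]^l\subset B$, and put $\mathcal F=\{f,\ f\pm\varepsilon g_i\}$. We shall use three classical facts. The first two assume (LARC) and can be found in [1]. For the third see [5] and [9, Section 8.5].

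- *Chow's theorem.* Any two points are joined by a concatenation of trajectories of $\pm f,\pm g_i$. For each $\eta>0$, the concatenations from $x$ of total duration at most $\eta$ cover a neighborhood of $x$.
- *Krener's theorem.* The set reachable from a point along $\mathcal F$ lies in the closure of its interior. The same holds for $-\mathcal F$.
- *The Bony–Brezis theorem.* An *exterior normal* of a closed set $R$ is a covector $d\varphi_x\neq0$, where $\varphi$ is smooth and $\varphi|_R$ has a local maximum at $x\in R$. The set $R$ is forward invariant under a vector field $Y$ if and only if $\langle\xi,Y\rangle\le0$ for all exterior normals $\xi$.

By a *closed reachable set* we mean the closure $R$ of the set reachable from some point along $\mathcal F$. It is forward invariant under $\mathcal F$. In particular, its indicator function satisfies $\chi_R\circ\Phi_t\ge\chi_R$ for $t\ge0$.

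**Lemma 3.1.** *Assume (LARC). Suppose that for every closed reachable set $R$ and every $t>0$ we have $\chi_R\circ\Phi_t=\chi_R$ almost everywhere on a dense open set. Then (1.1) is controllable.*

*Proof.* The two functions differ everywhere on the open set $\Phi_{-t}(\operatorname{int}R)\setminus R$, which is therefore empty. By Krener's theorem $\Phi_{-t}(R)\subset R$. By the Bony–Brezis theorem, the fields leaving $R$ forward invariant form a convex cone. This cone contains $-f$ and $\mathcal F$, hence $\pm f$ and $\pm g_i$. Chow's theorem gives $R=P$.

So the set reachable from any initial point is dense. It meets the set of points that can be steered to a given target, since that set has nonempty interior. □

The next lemma says that $\chi_R$ cannot jump across a hypersurface tangent to the drift. Fix a smooth nondecreasing function $\kappa$ with $\kappa=0$ on $(-\infty,1/2]$ and $\kappa=1$ on $[1,\infty)$.

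**Lemma 3.2.** *Assume (LARC). Let $h$ be a smooth function with regular value $0$ on an open set $P_0\subset P$, and let $f$ be tangent to $Z=h^{-1}(0)$. If $R$ is closed and forward invariant under $\mathcal F$, then for every continuous compactly supported signed density $\sigma$ on $P_0$,*

$$\Lambda_\delta(R,\sigma):=\int_R\frac1\delta\,\kappa'\!\left(\frac{|h|}\delta\right)\operatorname{sgn}(h)\,\sigma\longrightarrow0\qquad\text{as }\delta\downarrow0 .$$

*Proof.* We first show that the closed set $N=\{x\in Z\mid g_ih(x)=0\text{ for all }i\}$ has measure zero in $Z$. Let $\mathcal T$ be the space of vector fields $Y$ with $Yh=0$ almost everywhere on $N$. It contains $f$ and the $g_i$. The regular zeros of a smooth function on $Z$ form a null set, so $d(Yh|_Z)=0$ almost everywhere on $N$ for $Y\in\mathcal T$. The identity $[Y,Y']h=Y(Y'h)-Y'(Yh)$ now shows that $\mathcal T$ is a Lie algebra. At almost every point of $N$, all the countably many iterated brackets are thus tangent to $Z$. By (LARC), $N$ is null.

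For any $\sigma$,

$$\lim_{\delta\downarrow0}\int_{P_0}\frac1\delta\,\kappa'\!\left(\frac{|h|}\delta\right)|\sigma|=2\int_Z\frac{|\sigma|}{|dh|}. \tag{3.1}$$

Cutting $\sigma$ off near $N$ therefore changes $\Lambda_\delta$ by an arbitrarily small amount in the limit. By linearity and a partition of unity, we may assume that $\sigma\ge0$ is supported in a small neighborhood of a point of $Z\setminus N$.

Near such a point there are $Y_+,Y_-\in\mathcal F$ with $Y_+h>0>Y_-h$. Take coordinates $(h,w)$ in which $Y_+/(Y_+h)=\partial_h$, and write $\sigma=a(h,w)\,dh\,dw$. Then

$$\Lambda_\delta(R,\sigma)=\iint_{h>0}\frac1\delta\,\kappa'\!\left(\frac h\delta\right)\big(\chi_R(h,w)-\chi_R(-h,w)\big)\,a(0,w)\,dh\,dw+o(1).$$

In these coordinates $\chi_R$ is nondecreasing in $h$, so $\liminf\Lambda_\delta\ge0$. In the corresponding coordinates for $Y_-$ it is nonincreasing in $h$, so $\limsup\Lambda_\delta\le0$. □

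**Theorem 3.3.** *Let $f$ be complete, and let $P_0\subset P$ be a dense open invariant set on which $f$ has a proper first integral $V_0:P_0\to\mathbb R$. Let $h\in C^\infty(P_0)$ have regular value $0$, with $f$ tangent to $Z=h^{-1}(0)$. Suppose that $f$ preserves a smooth positive density $\theta$ on $P_0\setminus Z$, and that the flux $(fh)\theta$ extends continuously to $P_0$. Then $f$ has property (C).*

*Proof.* Assume (LARC), and fix a closed reachable set $R$ and $t>0$. Let $\psi=\beta\circ V_0$, where $\beta\ge0$ is continuous with compact support. The function $\varphi_\delta=\psi\,\kappa(|h|/\delta)$ has compact support in the invariant set $P_0\setminus Z$. It is continuously differentiable along the flow, and

$$(f\varphi_\delta)\,\theta=\frac1\delta\,\kappa'\!\left(\frac{|h|}\delta\right)\operatorname{sgn}(h)\,\sigma,\qquad\sigma:=\psi\,(fh)\,\theta .$$

By hypothesis, $\sigma$ is continuous with compact support in $P_0$. Using the invariance of $\theta$ twice, we obtain

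$$\int\varphi_\delta\,(\chi_R\circ\Phi_t-\chi_R)\,\theta=\int_R(\varphi_\delta\circ\Phi_{-t}-\varphi_\delta)\,\theta=-\int_0^t\Lambda_\delta(\Phi_{-\tau}R,\sigma)\,d\tau. \tag{3.2}$$

The closed set $\Phi_{-\tau}R$ is forward invariant under $f$ and $f\pm\varepsilon\Phi_\tau^*g_i$, and these fields satisfy (LARC). By Lemma 3.2 the last integrand tends to $0$ for each $\tau$. By (3.1) it is bounded uniformly in $\tau$ and small $\delta$. Thus (3.2) tends to $0$.

The integrand on the left of (3.2) is nonnegative, so Fatou's lemma gives

$$\int_{P_0\setminus Z}\psi\,(\chi_R\circ\Phi_t-\chi_R)\,\theta=0 .$$

Since $\beta$ is arbitrary, $\chi_R\circ\Phi_t=\chi_R$ almost everywhere on $P_0$, and Lemma 3.1 applies. □

For the opposite direction we use a version of the classical example $\dot x_1=u$, $\dot x_2=x_1^2$.

**Lemma 3.4.** *Let $\varphi\in C^\infty(P)$ have a nonempty regular zero set $\Sigma$. Suppose that $(f\varphi)|_\Sigma$ is nonpositive and has no zero of infinite order. Then there are control fields satisfying (LARC) for which (1.1) is not controllable, whatever $B$ is.*

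*Proof.* Take finitely many fields $Y_j$ spanning every tangent space. As control fields use

$$\varphi Y_j\qquad\text{and}\qquad Y_{ij}=(Y_i\varphi)Y_j-(Y_j\varphi)Y_i .$$

The former span $TP$ off $\Sigma$, and the latter span $T\Sigma$ along $\Sigma$. Since $Y_{ij}\varphi=0$, we have $[Y_{ij},Y]\varphi=Y_{ij}(Y\varphi)$ for every $Y$. At each point of $\Sigma$, some iterated derivative of $f\varphi$ along the $Y_{ij}$, possibly of order zero, is nonzero. The corresponding bracket is transverse to $\Sigma$, so (LARC) holds.

Near any point of $\Sigma$, every trajectory satisfies $\dot\varphi\le K|\varphi|$ for some constant $K$. By Gronwall's inequality no trajectory leaves $\{\varphi\le0\}$, which is a proper subset of $P$. □

We can now prove the general result.

**Theorem 3.5.** *Let $P$ be a connected Poisson manifold.*

*(a) If $P$ has a wall point, there is a proper $H$ such that $X_H$ is not (WPPS).*

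*(b) If $P$ is of type $m$ with $m$ even, then $P$ has property (C).*

*(c) If $P$ has a wall point of odd order, there are a proper $H$ and control fields satisfying (LARC) for which (1.1) is not controllable, whatever $B$ is.*

*Consequently, a connected Lie group $G$ has property (C) if $\mathfrak g^*$ is of even type, and does not have it if $\mathfrak g^*$ has a wall point of odd order.*

*Proof.* (a) Use the coordinates of Definition 2.1. Choose a proper $H$ equal to $\pm p$ on a small coordinate ball of radius $2a$, with the sign for which $X_H=-s^m\partial_s$ there. Consider the open set on which $a/2<s<a$ and the remaining coordinates have norm less than $a$. Its forward trajectories stay in the ball, and along them $s$ decreases uniformly to $0$. All its points are wandering.

(b) Let $f=X_H$ have a proper first integral $V$. Then $V_0=V^2+C^{-2}$ is a proper first integral on $P_0$. Write $fh=b\,h^m$ with $b$ smooth, and put $\theta=|h|^{-m}\nu$. The field $f$ is tangent to $Z$, and

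$$(fh)\,\theta=\operatorname{sgn}(h)^m\,b\,\nu .$$

This extends continuously when $m$ is even, so Theorem 3.3 applies.

(c) Take $H$ as in (a), and let $\varphi=\|x\|^2-a^2$ near the closed ball of radius $a$. Extend $\varphi$ to $P$ so that it is positive outside this ball. On the sphere $\Sigma$ we have $X_H\varphi=-2s^{m+1}\le0$, and the zeros of $s|_\Sigma$ are regular. Lemma 3.4 applies.

The last assertion follows from Proposition 2.3 and from $T^*G/G\cong\mathfrak g^*$. □

**Remark 3.6.** If $G$ is unimodular, one may take $C=h=1$ and Lebesgue measure on $\mathfrak g^*$ (compare Kozlov [10]), so $G$ has property (C). When $Z$ is empty, however, Poincaré recurrence already gives the conclusion. The new case is the one in which (a) and (b) hold together.

## 4. Examples

We apply these results to the three classes announced in the introduction.

**Example 1**. For $k\ge1$, let $\mathfrak g_k$ have the basis $\tau,v,e,w$ and $y_j,z_j,a_j,b_j$, $0\le j\le k-1$. The nonzero brackets not involving $\tau$ are

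$$\begin{aligned}
&[a_j,y_j]=[b_j,z_j]=v, &&[a_j,y_{j+1}]=[b_j,z_{j+1}]=-e\quad(j\le k-2),\\
&[a_j,w]=-z_{k-1-j}, &&[b_j,w]=-y_{k-1-j}.
\end{aligned}$$

The operator $\operatorname{ad}\tau$ is diagonal, with the following weights.

| $v$ | $e$ | $w$ | $y_j$ | $z_j$ | $a_j$ | $b_j$ |
|---|---|---|---|---|---|---|
| $1$ | $0$ | $-k$ | $1-j$ | $-1-j$ | $j$ | $j+2$ |

To check the Jacobi identity, put $\mathfrak a=\operatorname{span}(v,e,w,y_j,z_j)$ and $\mathfrak l=\operatorname{span}(\tau,a_j,b_j)$. All brackets respect the weights. The operators $\operatorname{ad}a_i,\operatorname{ad}b_j$ commute on $\mathfrak a$, since the only possibly nonzero values of their products on basis vectors are

$$[a_i,[b_j,w]]=[b_j,[a_i,w]]=-\delta_{i+j,k-1}\,v+\delta_{i+j,k-2}\,e .$$

So $\mathfrak g_k=\mathfrak l\ltimes\mathfrak a$ is a solvable Lie algebra with abelian ideal $\mathfrak a$. Let $G_k$ be any connected Lie group with this Lie algebra.

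**Theorem 4.1.** *The group $G_k$ has property (C) if and only if $k$ is odd. For every $k$ there is a proper Hamiltonian on $\mathfrak g_k^*$ whose vector field is not (WPPS).*

*Proof.* By Theorem 3.5 it suffices to show that $\mathfrak g_k^*$ is of type $k+1$ and has a wall point of order $k+1$. We regard basis vectors as linear functions on $\mathfrak g_k^*$, with $\{\xi,\eta\}=[\xi,\eta]$; the overall sign of the bracket plays no role. On $\{e\ne0\}$ define

$$r=\frac ve,\qquad Y=\sum_{j=0}^{k-1}r^jy_j,\qquad c=e\,r^kw+\sum_{i+j\le k-1}r^{i+j}y_iz_j .$$

The function $c$ has weight $0$ and commutes with $\mathfrak a$. Moreover,

$$\{a_i,c\}=-e\,r^kz_{k-1-i}+e\sum_{j\le k-1-i}r^{i+j+1}z_j-e\sum_{j\le k-2-i}r^{i+j+1}z_j=0,$$

and likewise $\{b_i,c\}=0$. Since $e$ is central, $C=e^kc$ is a nonzero polynomial Casimir, and $\Omega=\{C\ne0\}=\{e\ne0,\ c\ne0\}$. On the nonempty hypersurface $Z=\Omega\cap\{v=0\}$ we have $c=y_0z_0$, so $Y=y_0\ne0$ there.

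The function $s=v/Y$ is defined near $Z$ and has weight $0$. We have $\{a_j,Y\}=0$ for $j\le k-2$ and $\{a_{k-1},Y\}=e\,r^k$. Hence $s$ commutes with every basis vector except $a_{k-1}$, and

$$\{a_{k-1},s\}=-(Y/e)^{k-1}s^{k+1}. \tag{4.1}$$

Let $h$ be $v$ times a positive smooth function on $\Omega$ that equals $1/|Y|$ near $Z$. By (4.1), condition (i) of Definition 2.2 holds with $m=k+1$.

The weights add up to $k+1$, and $\{\tau,v\}=v$. The other basis vectors commute with $v$ and have nilpotent adjoint operators. Thus $|v|^{-k-1}d\mu$ is invariant, which gives (ii). So $\mathfrak g_k^*$ is of type $k+1$.

Now fix $\mu\in Z$. Near the image of $\mu$ in $\mathfrak a^*$, the functions $e,c,s$ and

$$(q_1,\dots,q_{2k})=(Y,\ y_1,\dots,y_{k-1},\ z_1,\dots,z_{k-1},\ w)$$

are coordinates. Call a function a *momentum* if it is a linear combination of elements of $\mathfrak l$ whose coefficients are smooth functions of these coordinates. A momentum $\ell$ defines a local vector field $\widehat\ell=\{\ell,\cdot\}$ on $\mathfrak a^*$. Momenta are closed under the Poisson bracket, and $\ell\mapsto\widehat\ell$ preserves brackets.

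The fields of the $2k$ elements $\tau,a_0,\dots,a_{k-2},b_0,\dots,b_{k-1}$ annihilate $e,c,s$. At $\mu$, the matrix of their $q$-components is triangular, with diagonal $y_0,-e,\dots,-e,-y_0$. So suitable combinations $p_i$ of these elements satisfy $\widehat p_i=-\partial_{q_i}$. By (4.1) there is also a momentum $p$, with nonvanishing coefficient of $a_{k-1}$, such that $\widehat p=-s^{k+1}\partial_s$.

The functions $p,p_1,\dots,p_{2k}$ are obtained from a basis of $\mathfrak l$ by an invertible matrix. Hence $(s,p,q_i,p_i,e,c)$ are coordinates near $\mu$. The fields $\widehat p,\widehat p_i$ are independent where $s\ne0$, so $\ell\mapsto\widehat\ell$ is injective. As these fields commute, so do $p$ and the $p_i$. The only nonzero brackets of coordinates are therefore $\{s,p\}=s^{k+1}$ and $\{q_i,p_i\}=1$. After subtracting constants, this is the form in Definition 2.1. □

For $k=1$ the element $e$ spans a direct factor and can be omitted. The same proof, with $Y=y_0$ and $C=c=vw+y_0z_0$, gives a seven-dimensional group that has property (C) although (WPPS) can fail.

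**Example 2**. Let $(P,\omega)$ be a compact connected $b^m$-symplectic manifold of dimension $2n$. We follow the convention of [7], in which the critical hypersurface is $Z=h^{-1}(0)$ for a global defining function $h$. The simplest instance is the torus with $\Pi=\sin^m(s)\,\partial_s\wedge\partial_p$.

**Theorem 4.2.** *If $Z\ne\emptyset$, then $P$ has property (C) if and only if $m$ is even. For every $m$, some Hamiltonian vector field on $P$ is not (WPPS).*

*Proof.* Hamiltonian vector fields are sections of the $b^m$-tangent bundle, so $X_Hh\in h^mC^\infty(P)$. They preserve $|\omega^n|$, which is $|h|^{-m}$ times a smooth positive density. Thus $P$ is of type $m$, with $C=1$. By the $b^m$-Darboux theorem [7, Theorem 2.11], every point of $Z$ is a wall point of order $m$. Apply Theorem 3.5. □

**Remark 4.3.** The global hypothesis in Theorem 3.5(b) cannot be replaced by the requirement that all degenerate points be wall points of even order. Let $P$ be the quotient of $\mathbb R^4$, with $\Pi=s^2\partial_s\wedge\partial_p+\partial_q\wedge\partial_I$, by the Poisson automorphism

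$$(s,p,q,I)\mapsto(2s,2p,q+1,I).$$

The function $\varphi=4^{-q}(s^2+p^2)+I^2-1$ descends to a proper function on $P$. Take a proper $H$ equal to $\pm I$ near $\{\varphi\le0\}$, so that $X_H=\partial_q$ there. On $\Sigma\cong S^2\times S^1$ we have $X_H\varphi=-(1-I^2)\log4$, which is nonpositive with zeros of order two. By Lemma 3.4, $P$ does not have property (C).

**Example 3**. On compact surfaces, wall points of odd order are the only obstruction, whatever the zero set of $\Pi$ may be. We need a lemma whose proof is in the spirit of Bony's propagation argument [5].

**Lemma 4.4.** *Assume (LARC), and let $R$ be a closed reachable set. If $f=FX$ on an open set $U$, with $F\ge0$ and $X$ smooth, then $R\cap U$ is forward invariant under $X$ in $U$.*

*Proof.* Suppose not. By the Bony–Brezis theorem there are $x\in R\cap U$, a compact neighborhood $K\subset U$ of $x$, and a smooth $\varphi$ with $X\varphi>0$ on $K$, such that $x$ maximizes $\varphi$ on $R\cap K$. Subtracting a quadratic function and shrinking $K$, we may assume that $x$ is the only maximizer.

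Let $\Gamma$ be the set of compositions of local flows of $\pm f,\pm g_i$ of total duration at most $\eta$, and put

$$A(\gamma)=\max_{R\cap K}\varphi\circ\gamma,\qquad\gamma\in\Gamma.$$

For small $\eta$, all $\gamma\in\Gamma$ are $C^1$-close to the identity on $K$. Every maximizer then lies in the interior of $K$, and there $\xi=d(\varphi\circ\gamma)$ is an exterior normal with $\langle\xi,X\rangle>0$. So $\langle\xi,f\rangle\ge0$, while $\langle\xi,f\pm\varepsilon g_i\rangle\le0$. It follows that $\xi$ annihilates $f$ and all the $g_i$.

Let $Y$ be one of the fields $\pm f,\pm g_i$. As long as $\gamma\circ e^{tY}\in\Gamma$, the function $t\mapsto A(\gamma\circ e^{tY})$ is Lipschitz. Wherever it is differentiable, its derivative is the value of $Y(\varphi\circ\gamma\circ e^{tY})$ at a maximizer, which is $0$. By induction on the number of factors, $A(\gamma)=\varphi(x)$ for all $\gamma\in\Gamma$. But $d\varphi_x\ne0$, so Chow's theorem gives $\gamma\in\Gamma$ with $\varphi(\gamma(x))>\varphi(x)$, a contradiction. □

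**Theorem 4.5.** *A compact connected surface without boundary, endowed with a smooth Poisson structure, has property (C) if and only if it has no wall point of odd order.*

*Proof.* Necessity is Theorem 3.5(c). Assume that there is no wall point of odd order. Let $U$ be the open set of points at which $\Pi$ does not vanish to infinite order, and write locally $\Pi=F\,\partial_1\wedge\partial_2$. The set $\{F\ne0\}$ is dense in $U$.

We claim that $F$ does not change sign near any point of $U$. Otherwise, among the set $S$ of points of $U$ near which it does, choose one where the order $m$ of vanishing of $F$ is least. We may assume that $\partial_1^mF\ne0$ on a small disc $D$ around this point, which the curve $s:=\partial_1^{m-1}F=0$ cuts into two halves. By minimality, $S\cap D$ lies on this curve.

Near each point of $D\setminus S$, exactly one of $F\ge0$ and $F\le0$ holds, and both cases occur. So $D\setminus S$ is disconnected, and $S\cap D$ is the whole curve. Hence $F$ is $s^m$ times a nonvanishing function, and $m$ is odd. In coordinates $(s,y)$ we have $\Pi=s^ma\,\partial_s\wedge\partial_y$ with $a\ne0$. Taking $p=\int dy/a$ exhibits a wall point of odd order. This contradiction proves the claim.

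By the claim and a partition of unity, we can write $\Pi=F\,\Pi_0$ on all of $U$, with $F\ge0$ and $\Pi_0$ dual to an area form $\omega_0$. Then $f=X_H=FX$ on $U$, where $X$ is the Hamiltonian vector field of $H$ for $\omega_0$. Assume (LARC), and let $R$ be a closed reachable set.

Next we show that $\partial R\subset U$. We use a special case of Sussmann's theorem [16]. If (LARC) holds at $x$ and every bracket containing $f$, including $f$ itself, vanishes at $x$, then the set reachable from $x$ with controls $|u_i|\le\varepsilon/l$ is a neighborhood of $x$. These hypotheses hold at every $x\notin U$, since $f$ is flat there. By convexity and approximation by piecewise constant controls, $R$ is invariant under such controls. So every point of $R\setminus U$ is interior to $R$.

By Lemma 4.4, the distribution $X\chi_R$ is a nonnegative measure on $U$. It is supported in the compact set $\partial R$. Choose $\lambda\in C_c^\infty(U)$ equal to $1$ near $\partial R$. The one-form $\chi_RH\,d\lambda$ is smooth with compact support in $U$, so the total mass of $X\chi_R$ is

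$$-\int_U\chi_R\,(X\lambda)\,\omega_0=\pm\int_U d(\chi_RH\,d\lambda)=0 .$$

Thus $f\chi_R=F\,X\chi_R=0$ on $U$. As $\chi_R$ is locally constant off $\partial R$, we have $f\chi_R=0$ on the whole surface, in the sense of distributions. Hence $\chi_R\circ\Phi_t=\chi_R$ almost everywhere, and Lemma 3.1 completes the proof. □
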